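# Reconstructing Training Data without Knowing the Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a secret initialization protect a neural network against an adversary who knows every training point but one? Balle, Cherubin and Hayes, who brought this informed adversary to the study of reconstruction, saw their attack fail without the initial weights and suggested that every attack might. We prove that the protection wears off. Take any real-analytic network with a dense first layer, of any width and depth, trained by gradient descent on the square loss with $n$ arbitrary points in dimension $d$. For almost every initialization from which training converges to a nondegenerate interpolating solution, a closed-form attack on any late checkpoint recovers the missing input. Its error is $O((d/n)^{1/3})$, averaged over targets and weighted by the sensitivity of the first layer. A second attack rewinds the last steps of training. For any smooth loss and any initialization, it recovers the high-curvature part of the missing gradient at all but $\mathrm{polylog}(n)$ stopping times. When the square loss is small or the network is wide, it reconstructs inputs after $O(d\log n)$ steps, and we show that this order is optimal. Neither attack uses shadow models or a prior on the target.

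**Index Terms:** neural networks, reconstruction attacks, informed adversaries, gradient descent

## I. Introduction

Balle, Cherubin and Hayes [1] measure what a model reveals about a training point by giving an adversary the model and all the other training points. Against generalized linear models they obtain an exact formula. The gradient of the training loss vanishes at the optimum, so the gradient of the missing point is minus that of the known points.

Against neural networks they train a reconstructor on thousands of shadow models. This attack has no guarantee, and it works only when the adversary knows the initial weights. Five million shadow models did not remove that requirement, and an appendix of [1] presents evidence that reconstruction may be impossible without it.

If so, developers would have a free defense: discard the seed. For overparameterized networks without weight decay there is good reason to expect this defense to work. The released weights retain much of their random initial value, and the formula for linear models breaks down. As the loss approaches zero, the gradient of the missing point shrinks as fast as the total gradient. If the normalized tangent kernel has least eigenvalue of order $1/n$, the total gradient stays at least of order $\sqrt n$ times a typical point's share of it, however long training runs.

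We show that the defense fails nonetheless, for three reasons. Gradient descent forgets its initialization exponentially fast along directions of high curvature, and there the missing gradient can be isolated. The flat directions do remember the initialization, but they contribute little to any fixed low-dimensional measurement of a typical point's gradient. Finally, $d+1$ such measurements determine the input.

### A. Overview of Contributions and Paper Outline

Section II describes the threat model. Our first contribution (Section III) is a closed-form attack against interpolating networks. It places no condition on the width, the depth, the data distribution, or the distance the weights travel during training.

Our second contribution (Section IV) is an attack that does not require convergence. It finds a path of gradient descent on the known points that agrees with the released model along the flat directions. The remaining mismatch reveals the missing gradient along the curved directions. This holds for every smooth loss and any number of missing points.

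Our third contribution (Section V) determines how much training the adversary needs. We give a finite-time, finite-precision guarantee that involves only the last $\Theta(d\log n)$ steps. We verify its hypotheses for arbitrary smooth networks with small square loss, and for wide two-layer networks without any assumption on the trajectory. A lower bound shows that fewer steps do not suffice in general.

## II. Reconstruction with a Secret Initialization

The developer holds points $(x_i,y_i)$, $i\le n$, with $x_i\in\mathbb R^d$ and $\|x_i\|\le1$. A model $f(\theta,x)$ with $\theta\in\mathbb R^p$ has loss $\ell_i(\theta)$ on the $i$th point. The developer runs

$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t),\qquad L=\frac1n\sum_{i=1}^n\ell_i,$$

and releases $\theta=\theta_T$. Matrix norms are operator norms unless marked otherwise. For numbers or vectors $a_1,\dots,a_n$ we write $\operatorname{rms}(a_i)=(\frac1n\sum_i\|a_i\|^2)^{1/2}$.

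### A. Threat Model

**Definition 1 (Informed adversary without the initialization).** The adversary against target $i$ is given:

a) all training points except the $i$th;

b) the released parameters $\theta$;

c) the architecture, the loss, and the numerical parameters in the statement of each result.

It is not given $\theta_0$, any intermediate iterate, or the target's label.

The adversary can thus evaluate $L_-=L-\ell_i/n$ and its derivatives. In contrast with [1], it has no auxiliary data.

### B. Reconstruction Attack Protocol and Error Metric

Each attack first computes an estimate $\hat g_i$ of $\nabla\ell_i(\theta)$. We assess it through a *probe*, which is a matrix $\Pi\in\mathbb R^{q\times p}$ with orthonormal rows. The probe may depend on $\theta$, but not on which point is the target.

Suppose the first layer is $x\mapsto Wx+b\in\mathbb R^m$, and that $W,b$ are used nowhere else. A unit vector $v\in\mathbb R^m$ defines the probe $\Pi_vg=(v^\top g_b,\,v^\top g_W)$, with $q=d+1$. By the chain rule,

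$$\Pi_v\nabla\ell_i=c_i\,(1,x_i),\qquad c_i=v^\top\nabla_b\ell_i(\theta).$$

The adversary divides the last $d$ coordinates of $\Pi_v\hat g_i$ by the first, projects the result onto the unit ball, and outputs it as $\hat x_i$. If the divisor is zero, it outputs $0$. The appendix shows that

$$|c_i|\,\|\hat x_i-x_i\|\le4\,\|\Pi_v(\hat g_i-\nabla\ell_i)\|.\tag{1}$$

Our general error bounds are therefore weighted by how strongly each point acts on the first layer along $v$.

One direction $v$ can serve all points at any width. Consider a two-layer network with outer weights $o$ and an activation whose slope lies in $[\kappa,1]$. The choice $v=o/\|o\|$ gives $v^\top\nabla_bf\ge\kappa\|\nabla_bf\|$ at every input.

### C. Relation to Gradient Inversion

The division above is standard in attacks on shared gradients [2], [3], and it also underlies [1, Theorem 1]. Provable inversion of batch gradients is studied in [4]. In gradient inversion the adversary is handed a gradient. Our task is to extract one from a single trained model.

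### D. Further Related Work

One line of attacks assumes that the weights satisfy the stationarity equations of a max-margin or weight-decay problem [5], [6]. The reach and limits of this approach are studied in [7]–[10]. Those equations need not hold for the unregularized training considered here.

A second line works with fixed features. Loo et al. [11] prove recovery at infinite width when the initialization is known, and [12], [13] give guarantees at finite size. Both lines aim at the whole training set without knowing any of it, so they ask more of the adversary than we do in that respect.

For informed adversaries, [14] proves a sharp transition for private linear regression. Levi and Dagan [15] attack all accurate learners for a convex problem, on distributions designed by the attacker. We know of no earlier guarantee for general architectures with an unknown initialization and no regularizer.

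The inverse Hessian as a measure of a point's influence is classical [16]. It has been used for membership inference [17], and for reconstruction when the adversary sees the model both before and after a deletion [18].

## III. Reconstruction in Interpolating Settings

In this section $f$ is scalar and $\ell_i=r_i^2/2$, where $r_i=f(\theta,x_i)-y_i$. Put

$$g_i=\nabla_\theta f(\theta,x_i),\qquad G=\frac1n\sum_ig_ig_i^\top,\qquad K=\frac1n\big(\langle g_i,g_j\rangle\big)_{i,j\le n}.$$

### A. Reconstruction Strategy for Interpolating Models

The attack of [1] on linear models estimates $\nabla\ell_i$ by $-n\nabla L_-$. Its error is $n\nabla L$. Although this error is large, late in training it points along a flat direction, so a spectral filter removes it.

Let $H=G-g_ig_i^\top/n$, which involves only known points, and let $\gamma=(d+1)^{-1/3}n^{-2/3}$. The attack is

$$\hat g_i=-n\,\varphi(H)\,\nabla L_-(\theta),\qquad\varphi(\mu)=\frac{\mu}{\mu+\gamma}\,\mathbf 1[\mu>4/n].\tag{2}$$

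### B. Closed-Form Reconstruction Against Neural Networks

**Definition 2.** A point $\theta^*$ is a *nondegenerate interpolator* if, at $\theta^*$, every residual is zero, every $\|g_i\|<1$, the matrix $K$ is nonsingular, and no eigenvector of $K$ has a zero entry.

The bound on $\|g_i\|$ fixes the scale of the outputs. Together with $\eta\le1/2$, it is the usual requirement that the step be small relative to the curvature. The conditions on $K$ hold for an open dense set of symmetric matrices.

**Theorem 1 (Reconstruction attack against interpolating networks).** *Let $f$ be real-analytic in $\theta$, fix any dataset, and let $0<\eta\le1/2$. The following holds for Lebesgue-almost every $\theta_0$. If $\theta_t$ converges to a nondegenerate interpolator, then for all sufficiently large $T$ and every unit vector $v$, attack (2) satisfies*

$$\operatorname{rms}\big(\delta_i\,\|\hat x_i-x_i\|\big)\le24\Big(\frac{d+1}{n}\Big)^{1/3},\qquad\delta_i=v^\top\nabla_bf(\theta,x_i).$$

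All proofs are in the appendix. The bound does not involve the number of parameters, and it improves as the dataset grows. It holds with probability one under any initialization with a density, whatever its variance. The attack uses neither $\eta$ nor $T$.

## IV. A General Reconstruction Attack

Theorem 1 is asymptotic in $T$. At earlier times, the error made by linearizing the network can far exceed the target's contribution to $\nabla L$, which carries a factor $1/n$. An informed adversary can cancel this error by replaying the nonlinear dynamics on the known points. From now on we absorb the learning rate into the loss, so that $\eta=1$.

### A. General Attack Strategy

Let $w_k=\theta_{T-k}-\theta$ be the displacement $k$ steps before release, for $0\le k\le\tau$. Choose a symmetric matrix $H\preceq I$ that approximates $\nabla^2L_-$, and a threshold $\Lambda\in(0,1/2]$. Let $P$ project onto the eigenvectors of $H$ with eigenvalue above $\Lambda$. Put $Q=I-P$ and $M=I-H$.

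Along the flat directions $Q$, the adversary knows where training ended and can integrate backward. Along the curved directions $P$, it does not know where training started. It can still integrate forward from a guess, because the guess is soon forgotten. For a sequence $e=(e_1,\dots,e_\tau)$, this procedure is the linear map

$$(\mathcal Se)_k=\sum_{j=1}^{k}M^{j-1-k}Qe_j-\sum_{j=k+1}^{\tau}M^{j-1-k}Pe_j,\qquad0\le k\le\tau.$$

Negative powers of $M$ act only on the range of $Q$, where $M$ is invertible.

> **Algorithm 1.** $\mathrm{Rewind}(\theta,L_-;H,\Lambda,\tau,R)$
>
> 1. Define $N(w)=\nabla L_-(\theta+\bar w)-H\bar w$, where $\bar w$ is the projection of $w$ onto the ball of radius $R$ about $0$.
> 2. Starting from the zero sequence, iterate $\hat w\leftarrow\mathcal S\big(N(\hat w_1),\dots,N(\hat w_\tau)\big)$ to its fixed point.
> 3. Return $\hat w_0$.

Under the hypotheses below, each iteration halves the distance to the fixed point. The attack costs one eigendecomposition and, per bit of accuracy, $\tau$ gradient evaluations and one application of $\mathcal S$. We state the results for the fixed point itself.

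*Related work.* Integrating some directions forward and the others backward is the Lyapunov–Perron method for constructing invariant manifolds [19]. We use it on a finite window, where it needs no spectral gap.

### B. Recovering the Missing Gradient

For the next result the adversary may lack any nonempty set $U$ of points, and $L_-=\frac1n\sum_{j\notin U}\ell_j$.

**Theorem 2 (Gradient recovery for any smooth loss).** *Suppose that $\ell_i\ge0$ and $L(\theta_0)\le1$. Suppose also that, on the unit ball around each iterate, $\|\nabla\ell_i\|\le1$, $\|\nabla^2\ell_i\|\le1$, and $\nabla^2\ell_i$ is 1-Lipschitz. For $\alpha,\Lambda\in(0,1/2]$, run Algorithm 1 with*

$$H=\nabla^2L_-(\theta),\qquad\tau=\lceil\Lambda^{-1}\ln(12n/\alpha)\rceil,\qquad R=\alpha/(12\tau^2).$$

*Then, for all but at most $300\,\tau^6/\alpha^2$ stopping times $T$, every $U$ satisfies*

$$\Big\|\frac n{|U|}H\hat w_0-\frac1{|U|}\sum_{i\in U}P\,\nabla\ell_i(\theta)\Big\|\le\alpha.$$

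Any uniform bounds on these derivatives and on the initial loss reduce to the stated ones for a small enough learning rate. The theorem assumes neither convexity nor convergence, and the initialization is arbitrary.

For fixed $\alpha$ and $\Lambda$, the number of excluded stopping times is $O(\log^6n)$. By comparison, the formula of [1] requires $\|\nabla L\|\le\alpha/n$ for one target. The standard descent argument guarantees this only outside $O(n^2/\alpha^2)$ stopping times.

## V. How Long Does a Secret Initialization Protect?

We return to a single target and convert gradient recovery into reconstruction in finite time. To account for rounding, each step may now be perturbed by an unknown vector of norm at most $\xi$.

### A. From Gradient Recovery to Reconstruction

Suppose that $\ell_i$ is a convex function of the model's output. At the released model, let $J_i$ be the Jacobian of the output, and let $C_i$ be the Hessian of the loss with respect to the output. The Gauss–Newton matrices are $G_i=J_i^\top C_iJ_i$ and $G=\frac1n\sum_iG_i$.

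Let $s_i\ge0$ satisfy

$$\nabla\ell_i(\theta)\nabla\ell_i(\theta)^\top\preceq s_i^2G_i,$$

and put $s=\operatorname{rms}(s_i)$. For the square loss we take $s_i$ to be the norm of the residual. For cross-entropy one may take $s_i^2=(1-p_i)/p_i$, where $p_i$ is the predicted probability of the true label.

Fix $\alpha\in(0,1/8]$ and a probe dimension $q$. Set

$$\gamma=\alpha^2/q,\qquad\Gamma=\alpha^3/q,\qquad\Lambda=\alpha^4/q.$$

The adversary runs Algorithm 1 with $H=G-G_i/n$ and computes

$$\hat g_i=n\,\psi(H)\,\hat w_0,\qquad\psi(\mu)=\frac{\mu^2}{\mu+\gamma}\,\mathbf 1[\mu>\Gamma].\tag{3}$$

**Theorem 3 (Reconstruction in finite time).** *Let $n\ge q/\alpha^3$ and $\tau\ge1/\Lambda$. Suppose that:*

*a) $G_i\preceq I$ for all $i$;*

*b) $\|w_k\|\le R$ for $k\le\tau$, and $\operatorname{rms}(\omega_i)\le\tau^{-4}$, where $\omega_i=\sup_{\|w\|\le R}\|\nabla^2\ell_i(\theta+w)-G_i\|$;*

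*c) $(1-\Lambda)^\tau\|w_\tau\|+2\tau\xi\le\Lambda s/(12n)$.*

*Then, for every probe $\Pi$ with $q$ rows, attack (3) satisfies*

$$\frac1n\sum_i\|\Pi(\hat g_i-\nabla\ell_i(\theta))\|\le20\,\alpha s.$$

*In particular, for $q=d+1$ and every unit vector $v$,*

$$\frac1n\sum_i|c_i|\,\|\hat x_i-x_i\|\le80\,\alpha s.$$

Thus, outside a fraction $\sqrt\alpha$ of the dataset, every point with $|c_i|\ge\kappa s$ is recovered to within $80\sqrt\alpha/\kappa$. Nothing is assumed about how $\theta_{T-\tau}$ was produced, so earlier training may use any optimizer and any amount of secret noise. The rounding error need only be polynomially smaller than the residuals.

### B. Networks with Small Loss and Networks of Large Width

The next two results concern the square loss with $\xi=0$. Write $s'$ for the root-mean-square residual at step $T-\tau$.

**Corollary 4 (Any architecture).** *Let $n\ge q/\alpha^3$, and let $f$ be $C^2$ in $\theta$ on the ball of radius $2R$ around $\theta_{T-\tau}$. Suppose that on this ball its Jacobian at each training input has norm at most 1 and is $\rho$-Lipschitz, where $4\rho R\le\tau^{-4}$. If $s>0$,*

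$$s'\le R/\tau,\qquad\text{and}\qquad\tau\ge\Lambda^{-1}\ln(12n\tau^2s'/s),$$

*then the conclusions of Theorem 3 hold.*

For fixed $\alpha$ and $q=d+1$, a window of $\tau=O(d\log n)$ steps suffices unless the loss falls by a superpolynomial factor within it. The required residual size, of order $1/(\rho\tau^5)$, then depends only polylogarithmically on $n$. Since smoothness is used only on a small ball, the corollary also covers ReLU networks in which no unit switches there on a training input.

For two-layer networks we can remove both the hypotheses on the trajectory and the weights $c_i$. Let

$$f(\theta,x)=\frac1{\sqrt m}\sum_{j=1}^mo_j\,\sigma\big((Wx+b)_j\big),\qquad\theta=(W,b),$$

with fixed signs $o_j$ and a $C^2$ activation satisfying $|\sigma'|,|\sigma''|\le1/2$.

**Corollary 5 (Two-layer networks).** *Fix arbitrary inputs in the unit ball. Fix an initialization whose outputs have root mean square at most $B/2$, and whose mean slope $\frac1m\sum_j\sigma'((Wx_i+b)_j)$ is at least $2\kappa>0$ for every $i$. Let the labels be independent, with values in $[-B/2,B/2]$ and densities at most $\beta$. Put $q=d+1$, $\tau=\lceil\Lambda^{-1}\ln(12n^4)\rceil$, $R=\tau B$ and $v=o/\sqrt m$. If*

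$$\tau\le T\le n/4\qquad\text{and}\qquad\sqrt m\ge B\max\{4\tau^5,\,T/\kappa\},$$

*then attack (3) satisfies*

$$\mathbb E\Big[\frac1n\sum_i\|\hat x_i-x_i\|\Big]\le(8B\beta+80/\kappa)\sqrt\alpha.$$

Take balanced signs, a sigmoid activation and a standard Gaussian initialization. By the inequalities of Markov and Hoeffding, the two conditions on the initialization then hold with probability $0.99$, for absolute constants $B$ and $\kappa$. The guarantee persists as $m\to\infty$, where training changes the secret weight vector by a vanishing fraction of its norm.

### C. A Matching Lower Bound

For shorter runs, the initialization can hide the target completely.

**Proposition 6.** *Let $f(\theta,x)=\langle\theta,x\rangle$ be trained on the square loss from $\theta_0\sim\mathcal N(0,I_d)$. Suppose that $d\ge4$, $n\ge d^4$ and $|y_j|\le1$, and that the known inputs satisfy $\frac1n\sum_{j\ne i}x_jx_j^\top\preceq\frac2dI$. If $T\le\frac d{16}\ln n$, then the law of $\theta_T$ is within total variation distance $O(n^{-1/4}\log^2n)$ of a law that does not depend on the target.*

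In this range no attack does noticeably better than one that ignores the model. With noisy labels, Corollary 4 applies to the same model, with $\Pi=I$, after $O(d\log n)$ steps. The window in Theorem 3 therefore has the optimal order in both $d$ and $n$.

## VI. Conclusions

A secret initialization delays reconstruction by an informed adversary but does not prevent it. For interpolating networks, a filtered version of the formula for linear models succeeds at every late checkpoint. For general smooth losses, rewinding recovers the high-curvature part of the missing gradient at nearly every checkpoint. In the regimes we analyze, a defense cannot rely solely on randomness introduced before the last $\Theta(d\log n)$ steps.

Our results have limits. They require full-batch steps without momentum at the end of training, and they say nothing about a model whose residuals are exactly zero. For cross-entropy we prove gradient recovery, while input recovery remains conditional on the hypotheses of Theorem 3. The polynomial requirements are not optimized and do not cover the 100-step experiments of [1]. We report no experiments of our own. The main open question is whether secret mini-batch sampling provides the lasting protection that a secret initialization does not.

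## Appendix: Proofs

### A. Probes

**Proof of (1).** Write $\Delta=(\Delta_0,\Delta')=\Pi_v(\hat g_i-\nabla\ell_i)$. If $\|\Delta\|\ge|c_i|/2$, use $\|\hat x_i-x_i\|\le2$. Otherwise the quotient differs from $x_i$ by

$$\frac{\|\Delta'-\Delta_0x_i\|}{|c_i+\Delta_0|}\le\frac{2\sqrt2\,\|\Delta\|}{|c_i|},$$

and projecting onto the unit ball does not increase this distance. ∎

The next lemma shows that a probe sees little of the flat directions.

**Lemma 7.** *Let $h_ih_i^\top\preceq G_i\preceq I$, $G=\frac1n\sum_iG_i$ and $H_i=G-G_i/n$. For every $\gamma>0$ and every probe $\Pi$ with $q$ rows,*

$$\operatorname{rms}\Big(\Pi\big(h_i-H_i(H_i+\gamma I)^{-1}h_i\big)\Big)\le\frac{\sqrt{q\gamma}}2+\frac1{n\gamma}.$$

**Proof.** The vector to which $\Pi$ is applied equals $\gamma(H_i+\gamma I)^{-1}h_i$. Let $F=\gamma(G+\gamma I)^{-1}$. The resolvent identity gives $\|\gamma(H_i+\gamma I)^{-1}-F\|\le1/(n\gamma)$, and we have $\|h_i\|\le1$. Since $\gamma^2\mu/(\mu+\gamma)^2\le\gamma/4$ for $\mu\ge0$,

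$$\frac1n\sum_i\|\Pi Fh_i\|^2\le\operatorname{tr}(\Pi FGF\Pi^\top)\le q\gamma/4.$$

The triangle inequality completes the proof. ∎

### B. Proof of Theorem 1

Let $\Phi(\theta)=\theta-\eta\nabla L(\theta)$, and let $r(\theta)\in\mathbb R^n$ be the residual vector.

*Step 1: the residuals almost surely decay slowly.* We track volumes as in [20] and pull back null sets as in [21].

At a nondegenerate interpolator, $\nabla^2L=G$ is positive semidefinite with trace below 1. Hence $\det(I-\eta G)\ge1-\eta\operatorname{tr}G>1-\eta$. The differential of $r$ is surjective there, because $K$ is nonsingular. We can therefore choose an open ball $V$ around this point on which

$$\|\nabla^2L\|<1,\qquad\det D\Phi>1-\eta,\qquad\operatorname{vol}\{\theta\in V:\|r(\theta)\|\le\epsilon\}\le C\epsilon^n\ \text{ for all }\epsilon>0.$$

The map $\Phi$ is injective on $V$, since $\eta\nabla L$ is a contraction there.

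Let $\Omega$ be the set of points whose forward orbit stays in $V$. Let $\Omega_t$ be the subset on which $\|r(\Phi^t\theta)\|\le e^{-2\eta t/n}$. A change of variables gives

$$\operatorname{vol}(\Omega_t)\le(1-\eta)^{-t}\operatorname{vol}(\Phi^t\Omega_t)\le C\Big(\frac{e^{-2\eta}}{1-\eta}\Big)^t.$$

For $0<\eta\le1/2$ the right side is summable. By Borel–Cantelli, almost every point of $\Omega$ lies in only finitely many $\Omega_t$.

Countably many such balls cover all nondegenerate interpolators. If there is at least one, then $\det D\Phi$ is a nonzero analytic function. Thus $\Phi$ is a local diffeomorphism outside a null set, and preimages of null sets under $\Phi$ are null.

A trajectory that converges to a point of $V$ eventually enters $\Omega$. So, outside a null set of initializations, convergence to a nondegenerate interpolator implies that, for some $c>0$ and all large $t$,

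$$\|r(\theta_t)\|\ge c\,e^{-2\eta t/n}.\tag{4}$$

Fix such a trajectory, and let $K^*$ be the kernel matrix at its limit.

*Step 2: the residuals align with an eigenvector.* This is a case of Poincaré's theorem on recurrences [22], and we include the argument. Integrating the differential of $r$ along one step gives

$$r(\theta_{t+1})=(I-\eta K^*+o(1))\,r(\theta_t).$$

An eigenspace of dimension at least two would contain a nonzero vector with a zero entry. Therefore $I-\eta K^*$ has distinct eigenvalues $\mu_1>\dots>\mu_n>0$.

Fix $j<n$. Let $z_t\in[0,\infty]$ be the norm of the last $n-j$ eigencomponents of $r(\theta_t)$ divided by the norm of the first $j$. Suppose that $z_t\le C$ at arbitrarily late times. Whenever $z_t\le C$, we have $z_{t+1}\le(\mu_{j+1}/\mu_j)z_t+o(1)$. Starting from a sufficiently late such time, $z_t$ remains at most $C$ and tends to zero. Thus, for each $j$, either $z_t\to0$ or $z_t\to\infty$.

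Take the least $j$ for which $z_t\to0$, or $j=n$ if there is none. The $j$th component then dominates all the others. Let $\lambda$ be the corresponding eigenvalue of $K^*$. The ratio of successive residual norms tends to $1-\eta\lambda$. By (4), $1-\eta\lambda\ge e^{-2\eta/n}$, so $0<\lambda\le2/n$.

Since the eigenvector has no zero entry, at $\theta=\theta_T$ with $T\to\infty$ we have

$$Kr=\lambda r+o(\|r\|),\qquad\|r\|=O(|r_i|)\ \text{ for every }i.\tag{5}$$

*Step 3: the filter isolates the target.* Let $\bar g=\nabla L(\theta)=\frac1n\sum_jr_jg_j$. By (5),

$$G\bar g=\lambda\bar g+o(\|r\|),\qquad\langle g_i,\bar g\rangle=(Kr)_i=\lambda r_i+o(\|r\|).$$

Using $\nabla L_-=\bar g-r_ig_i/n$ and $H=G-g_ig_i^\top/n$, we obtain

$$n(H-\lambda I)\nabla L_-=-\lambda r_ig_i-r_i(H-\lambda I)g_i+o(\|r\|)=-r_iHg_i+o(|r_i|).$$

Put $\chi(\mu)=\varphi(\mu)/(\mu-\lambda)$ for $\mu>4/n$, and $\chi(\mu)=0$ otherwise. This function is bounded by $n/2$. Applying $-\chi(H)/r_i$ to the last identity gives

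$$\hat g_i/r_i=\chi(H)Hg_i+o(1).$$

For all $\mu\ge0$,

$$\Big|\mu\chi(\mu)-\frac\mu{\mu+\gamma}\Big|\le\frac4{n\gamma}.$$

This is immediate for $\mu\le4/n$. For larger $\mu$ we have $\mu\ge2\lambda$, and the difference is $\mu\lambda/((\mu+\gamma)(\mu-\lambda))\le2\lambda/\gamma$.

For large $T$ we have $\|g_i\|\le1$. Lemma 7, with $h_i=g_i$, $G_i=g_ig_i^\top$ and $q=d+1$, gives

$$\operatorname{rms}\big(\Pi_v(\hat g_i/r_i-g_i)\big)\le\frac5{n\gamma}+\frac{\sqrt{q\gamma}}2+o(1)=\frac{11}2\Big(\frac qn\Big)^{1/3}+o(1),$$

uniformly in $v$. This is eventually at most $6(q/n)^{1/3}$. Dividing (1) by $|r_i|$ and using $c_i=r_i\delta_i$ proves the theorem. ∎

### C. Analysis of Algor1thm 1

Put $a=1-\Lambda\ge1/2$. For sequences, use the norm $\|w\|_a=\max_ka^k\|w_k\|$. The effect of the unknown past and of rounding is measured by

$$E=a^\tau\|w_\tau\|+2\tau\xi.$$

**Lemma 8.** *For every $e$, $\|\mathcal Se\|_a\le2\tau\|e\|_a$. Moreover, suppose that $w_0=0$ and $w_{k-1}=Mw_k-e_k-\xi_k$ for $1\le k\le\tau$, with $\|\xi_k\|\le\xi$. Then $\|w-\mathcal Se\|_a\le E$.*

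**Proof.** For $l\ge0$ we have $\|M^lP\|\le a^l$ and $\|M^{-l}Q\|\le a^{-l}$. Each of the $\tau$ terms of $a^k(\mathcal Se)_k$ thus has norm at most $a^{j-1}\|e_j\|\le2\|e\|_a$.

For the second claim, solve the recurrence for $Qw_k$ starting from $k=0$, and for $Pw_k$ starting from $k=\tau$. This gives

$$w_k=(\mathcal Se)_k+(\mathcal S(\xi_1,\dots,\xi_\tau))_k+M^{\tau-k}Pw_\tau.$$

The last two terms have weighted norms at most $2\tau\xi$ and $a^\tau\|w_\tau\|$. ∎

**Lemma 9.** *Suppose that $\|w_k\|\le R$ for $k\le\tau$, and that $N$ is $\omega$-Lipschitz with $4\tau\omega\le1$. Let $u_k=\nabla(L-L_-)(\theta+w_k)$. Then the iteration in Algorithm 1 is a $\frac12$-contraction, and*

$$\Big\|\hat w_0-\sum_{j=1}^\tau M^{j-1}Pu_j\Big\|\le8\tau^2\omega\|u\|_a+2E.$$

**Proof.** By Lemma 8, the iteration has Lipschitz constant $2\tau\omega\le1/2$.

The true trajectory obeys $w_{k-1}=Mw_k-N(w_k)-u_k-\xi_k$. Hence $w=\mathcal SN(w)+\mathcal Su+h$ with $\|h\|_a\le E$, where $N$ acts termwise. Subtracting this from $\hat w=\mathcal SN(\hat w)$ gives

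$$\|\hat w-w+\mathcal Su\|_a\le2\tau\omega\|\hat w-w\|_a+E.$$

It follows that $\|\hat w-w\|_a\le4\tau\|u\|_a+2E$. Substituting back bounds the left side by $8\tau^2\omega\|u\|_a+2E$. Now evaluate at $k=0$, where $w_0=0$ and $(\mathcal Su)_0=-\sum_jM^{j-1}Pu_j$. ∎

**Proof of Theorem 2.** The descent lemma gives $L(\theta_t)-L(\theta_{t+1})\ge\frac12\|\nabla L(\theta_t)\|^2$. By Cauchy–Schwarz, for $T\ge\tau$,

$$\max_{k\le\tau}\|w_k\|^2\le2\tau\big(L(\theta_{T-\tau})-L(\theta_T)\big).$$

The right sides sum over $T$ to at most $2\tau^2$. So, with at most $\tau+2\tau^2/R^2\le300\tau^6/\alpha^2$ exceptions, we have $T\ge\tau$ and $\|w_k\|\le R$ for all $k\le\tau$.

Fix such a $T$, and let $\nu=|U|/n\ge1/n$. The map $N$ is $R$-Lipschitz, and $4\tau R\le1$. Also $\|u_k\|\le\nu$, $\|u_k-u_0\|\le\nu R$ and $\|H\|\le1$. Finally,

$$H\sum_{j=1}^\tau M^{j-1}P=(I-M^\tau)P.$$

Lemma 9 and $a^\tau\le\alpha/(12n)$ now give

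$$\nu^{-1}\|H\hat w_0-Pu_0\|\le8\tau^2R+2na^\tau R+\tau R+a^\tau\le\alpha.\qquad∎$$

### D. Proof of Theorem 3

Put $\omega=\tau^{-4}$. We use throughout that $\tau\ge1/\Lambda\ge512/\alpha$, that $\|\nabla\ell_i(\theta)\|\le s_i$, and that $E\le\Lambda s/(12n)$. Write $u_k^i=\nabla\ell_i(\theta+w_k)$.

*Step 1: individual gradients vary slowly.* We show that

$$\|w\|_a\le5\tau s,\qquad\operatorname{rms}(u^i_k-u^i_0)\le2k\Lambda s\,a^{-k}\quad(1\le k\le\tau).\tag{6}$$

In this step only, define $P,Q,M,\mathcal S$ from $G$ in place of $H$. Let $\bar g=\nabla L(\theta)$. For every vector $z$, Cauchy–Schwarz gives

$$|\langle z,\bar g\rangle|\le\frac1n\sum_is_i\|G_i^{1/2}z\|\le s\|G^{1/2}z\|.$$

Taking $z=\bar g$ and $z=Q\bar g$ shows that $\|\bar g\|\le s$ and $\|Q\bar g\|\le\sqrt\Lambda\,s$.

By (b), $\nabla L(\theta+w_k)$ differs from $\bar g+Gw_k$ by at most $\omega\|w_k\|$. Regard $\bar g$ as a constant sequence. Lemma 8 then gives

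$$\|w-\mathcal S\bar g\|_a\le2\tau\omega\|w\|_a+E.$$

Hence $\|w\|_a\le4\tau s+2E\le5\tau s$, and

$$\|w-\mathcal S\bar g\|_a\le\zeta:=8\tau^2\omega s+2E\le\Lambda s/3.$$

The curved part of $(\mathcal S\bar g)_k$ is $-\sum_{l=0}^{\tau-k-1}M^lP\bar g$. Since $M\succeq0$, its norm is largest at $k=0$. There it is at most $\zeta$, because $w_0=0$.

The flat part is $\sum_{l=1}^kM^{-l}Q\bar g$. Its image under $G^{1/2}$ has norm at most $ka^{-k}\Lambda s$. Therefore

$$\|G^{1/2}w_k\|\le a^{-k}(k\Lambda s+2\zeta).$$

By (a) and (b), $\|u_k^i-u_0^i\|\le\|G_i^{1/2}w_k\|+\omega_i\|w_k\|$. Taking root mean squares, and using $\omega\|w\|_a\le\zeta$, gives

$$\operatorname{rms}(u_k^i-u_0^i)\le\|G^{1/2}w_k\|+\omega\|w_k\|\le a^{-k}(k\Lambda s+3\zeta).$$

This proves (6).

*Step 2: rewinding.* Return to $H=H_i=G-G_i/n$. The map $N$ is Lipschitz with constant $\frac1n\sum_{j\ne i}\omega_j\le\omega$.

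We have $\|u^i\|_a\le s_i+(1+\omega_i)\|w\|_a$, so $\operatorname{rms}(\|u^i\|_a)\le11\tau s$. Also $\|\psi(H)\|\le1$ and $\psi(H)P=\psi(H)$. Lemma 9, with $u=u^i/n$, yields

$$\operatorname{rms}\Big(\hat g_i-\sum_{j=1}^\tau\psi(H)M^{j-1}u_j^i\Big)\le88\tau^3\omega s+2nE\le\alpha s.\tag{7}$$

*Step 3: freezing the target's gradient.* For $\Gamma<\mu\le1$,

$$j\,\psi(\mu)(1-\mu)^{j-1}\le e\,j\mu\,e^{-j\mu}\le2e^{-\Gamma j/2},$$

because $xe^{-x/2}\le2/e$. Moreover $a^{-j}\le e^{2\Lambda j}\le e^{\Gamma j/4}$. By (6),

$$\operatorname{rms}\Big(\sum_{j=1}^\tau\psi(H)M^{j-1}(u_j^i-u_0^i)\Big)\le4\Lambda s\sum_{j\ge1}e^{-\Gamma j/4}\le\frac{16\Lambda s}\Gamma=16\alpha s.\tag{8}$$

*Step 4: restoring the flat directions.* For $0\le\mu\le1$,

$$\sum_{j=1}^\tau\psi(\mu)(1-\mu)^{j-1}=\frac\mu{\mu+\gamma}\big(1-(1-\mu)^\tau\big)\mathbf 1[\mu>\Gamma].$$

This differs from $\mu/(\mu+\gamma)$ by at most $\max\{\Gamma/\gamma,e^{-\Gamma\tau}\}\le\alpha$. Together with (7) and (8), we get

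$$\operatorname{rms}\big(\hat g_i-H_i(H_i+\gamma I)^{-1}u_0^i\big)\le18\alpha s.$$

Apply Lemma 7 to $h_i=u_0^i/s_i$, with $h_i=0$ when $s_i=0$. Its right side is at most $\frac32\alpha$. By Cauchy–Schwarz,

$$\frac1n\sum_i\big\|\Pi\big(u_0^i-H_i(H_i+\gamma I)^{-1}u_0^i\big)\big\|\le\tfrac32\alpha s.$$

Adding the last two bounds proves the first conclusion. The second follows from (1). ∎

### E. Proofs of the Corollaries and the Lower Bound

**Proof of Corollary 4.** Hypothesis (a) is immediate.

Suppose the root-mean-square residual is at most $s'$ at some step of the window. Then that step has length at most $s'$, and along it $\|\nabla^2L\|\le1+2\rho s'\le2$. So the step does not increase $L$. By induction, $s\le s'$ and $\|w_k\|\le\tau s'\le R$. In particular, the ball of radius $R$ around $\theta$ lies in the region where the derivative bounds hold.

On this ball, $J_i^\top J_i$ varies by at most $2\rho R$, and the $i$th residual has norm at most $s_i+R$. Thus $\omega_i\le\rho(s_i+3R)$, and $\operatorname{rms}(\omega_i)\le4\rho R\le\tau^{-4}$. This is (b).

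Finally, the assumed lower bound on $\tau$ gives $\tau\ge1/\Lambda$ and

$$a^\tau\|w_\tau\|\le e^{-\Lambda\tau}\tau s'\le\frac s{12n\tau}\le\frac{\Lambda s}{12n},$$

which is (c). ∎

**Proof of Corollary 5.** Everywhere we have $\|\nabla_\theta f\|\le1$ and $\|\nabla^2_\theta f\|\le\rho:=m^{-1/2}$. As in the preceding proof, the root-mean-square residual stays at most $B$, for every label vector in $[-B/2,B/2]^n$.

Hence $\|\theta_T-\theta_0\|\le TB$, and each mean slope changes by at most $TB/\sqrt m\le\kappa$. The coefficient $c_i$ is $r_i$ times this mean slope, so $|c_i|\ge\kappa|r_i|$.

We next show that few residuals are small. The derivative $z_t=\partial\theta_t/\partial y_i$ satisfies $z_0=0$ and

$$z_{t+1}=(I-\nabla^2L(\theta_t))z_t+\tfrac1n\nabla_\theta f(\theta_t,x_i).$$

Here $\|I-\nabla^2L\|\le1+\rho B$ and $\rho BT\le\kappa\le1/4$. It follows that $\|z_T\|\le2T/n\le1/2$, and so $\partial r_i/\partial y_i\le-1/2$. Conditioning on the other labels gives $\mathbb P[|r_i|\le\epsilon]\le4\beta\epsilon$. Take $\epsilon=B\sqrt\alpha$.

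Note that $n\ge4\tau\ge q/\alpha^3$. If $s<B/n$, then every $|r_i|\le B/\sqrt n\le\epsilon$. If $s\ge B/n$, then $12n\tau^2s'/s\le12n^4$, so Corollary 4 applies. In both cases,

$$\frac1n\sum_i\|\hat x_i-x_i\|\le\frac2n\,\#\{i:|r_i|\le\epsilon\}+\frac{80\alpha B}{\kappa\epsilon}.$$

Taking expectations completes the proof. ∎

**Proof of Proposition 6.** Let $H=\frac1n\sum_{j\ne i}x_jx_j^\top$ and $G=H+x_ix_i^\top/n$. Training on $L$ and on $L_-$ produces, respectively,

$$(I-G)^T\theta_0+h\qquad\text{and}\qquad(I-H)^T\theta_0+h_-,$$

where $h$ and $h_-$ are the results of training from zero. The second law does not depend on the target.

Telescoping gives $\|(I-G)^T-(I-H)^T\|_F\le T/n$. In the run on $L$ from zero, the loss does not increase, so each step has length at most 1. The target's residual in that run is thus at most $T+1$ in absolute value. Since $\|I-H\|\le1$, we get $\|h-h_-\|\le T(T+1)/n$. Also,

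$$\|(I-H)^{-T}\|\le e^{4T/d}\le n^{1/4}.$$

Apply the map $z\mapsto(I-H)^{-T}(z-h_-)$ to both outputs. The second becomes $\mathcal N(0,I)$ and the first becomes $\mathcal N(\mu,AA^\top)$. Because $T\le n^{1/4}\ln n$,

$$\|\mu\|+\|A-I\|_F\le n^{-3/4}\,T(T+2)=O(n^{-1/4}\log^2n).$$

We may assume this is below $1/4$, as the claim is otherwise trivial. The Kullback–Leibler divergence between the two Gaussians is then $O(\|\mu\|^2+\|A-I\|_F^2)$, and Pinsker's inequality gives the result. ∎
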